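# A Fourth-Power Law for Treatment Effects on QoL under Truncation by Death

Claude

*Autonomous unpublished manuscript*

**Summary**

When treatment affects survival, a difference in quality of life (QoL) between trial arms may reflect only who stays alive. We determine how well an effect on QoL itself can be established without a model for death. For a continuously monitored diffusion marker, an effect of size $\delta$ on the slope requires a number of patients of order $\delta^{-4}$, instead of the usual $\delta^{-2}$. We find the exact constant for general history-dependent dynamics. With unit volatility and hazard $\lambda$ in both arms, level $\alpha$ and power $1-\beta$ require asymptotically $192\lambda^2(z_\alpha+z_\beta)^2/\delta^4$ patients. An explicit randomization test, valid at every sample size, attains the bound. Assuming that treatment never shortens life changes the constant, by a factor that we compute, but not the exponent. We also show that the population mean slope effect is identified in a joint model with an unspecified survival part. Its minimax rate is $n^{-1/4}$ when latent slopes have bounded second moments, and $n^{-1/3}$ when they are bounded. For Gaussian markers we give the detection boundary under any visit schedule.

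## 1 Introduction

A marker such as QoL or kidney function does not exist after death. When mortality is substantial, the patients in whom it can be measured are selected, and the selection may depend on treatment. This is *truncation by death*.

Martinussen et al. (2026) propose reporting survival together with $\eta_a(y)=P(T^a>t,Y^a>y)$, the probability under treatment $a$ of being alive at time $t$ with a marker above $y$. They estimate both at the root-$n$ rate. They also show by example that treatment can change $\eta_a(y)$ without changing anyone's marker, and they doubt that a one-dimensional summary is possible without unverifiable assumptions. This leaves a basic question open. Can a trial show that treatment acts on the marker itself, and with how many patients?

Earlier work falls into three groups. The first obtains identification from assumptions on how death and the marker are linked. It includes joint models (Wulfsohn & Tsiatis, 1997), survivor average causal effects (Ding et al., 2011), separable effects (Stensrud et al., 2023) and recent longitudinal estimands (Baklicharov et al., 2025; Zhao et al., 2026).

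The second leaves the link unspecified at a single landmark time. It provides bounds (Zhang & Rubin, 2003; Lee, 2009), sharp testable implications (Wang et al., 2017; Kwon & Roth, 2024) and randomization tests (Nolen & Hudgens, 2011; Chang & Yu, 2026).

The third studies optimal rates with incomplete data, for means under nonignorable missingness (Ma et al., 2024) and for Gauss–Markov processes with outcome-dependent dropout (Aue et al., 2026). To our knowledge, neither the optimal rate nor the optimal power is known for an effect on a trajectory when selection by death is unrestricted.

We obtain both. The exponent has a simple explanation. In a window of length $h$ after randomization, a slope effect $\delta$ moves the marker by about $\delta\sqrt h$ standard deviations, while death removes a proportion $\lambda h$ of the patients. The excess $\delta\sqrt h-\lambda h$ is at most of order $\delta^2/\lambda$, and it must exceed the sampling error $n^{-1/2}$.

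Our main result, Theorem 3.1, shows that no use of the trajectories improves this order, and it identifies the best constant. Theorem 4.1 gives minimax rates for estimation, and Theorem 4.2 treats general visit schedules. The proofs, given in the Supplementary Material, combine coupling duality (Strassen, 1965), least favourable laws in the spirit of Huber & Strassen (1973), and a stopping problem of the kind met in sequential testing (Shiryaev, 1978).

## 2 Separating treatment effects on QoL from effects on survival

### 2.1 Preliminaries

Let $T>0$ be the time of death and $Y(s)$ the marker, with $Y(s)=\dagger$ for $s\ge T$. The baseline covariates $L$ take values in a Polish space and include $Y(0)$. The marker is recorded on a countable set $\mathcal T\subset[0,t]$ containing $0$ and $t$. This set is either a finite visit schedule or dense, in which case we speak of continuous monitoring.

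A patient's *history* is $X=\{L,Y(s):s\in\mathcal T\}$. The potential histories $X^0,X^1$ share the same $L$ and have laws $P_0,P_1$. Treatment $A$ is assigned by an independent fair coin, and $\varepsilon=2A-1$. We observe $n$ independent copies of $(A,X^A)$.

Two null hypotheses express that treatment acts only on survival. Both are read at the times in $\mathcal T$:

$$H_U:\ Y^1(s)=Y^0(s)\ \text{ for all } s<T^0\wedge T^1,\qquad\qquad H_M:\ H_U \text{ and } T^1\ge T^0 .$$

Survival is unrestricted under $H_U$ and monotone under $H_M$. Every frailty model in which treatment acts only on the hazard satisfies $H_U$, including the example of Martinussen et al. (2026). The *one-sided versions* replace $Y^1(s)=Y^0(s)$ by $Y^1(s)\le Y^0(s)$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every law satisfying the hypothesis.

To see what is testable, imagine an assessor who follows a patient and tries to name the arm. A *rule* consists of a stopping time $\tau$, with values in a finite subset of $\mathcal T\cup\{\infty\}$, and a guess $d\in\{0,1\}$ based on the history up to $\tau$. It defines two sets of histories:

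$$B_a=\{\tau<T,\ d=a\}\quad\text{for }H_U,\qquad\qquad B_0=\{\tau<T\},\ \ B_1=B_0^c\quad\text{for }H_M .$$

**Theorem 2.1.** *Let $H$ be $H_U$ or $H_M$. Among joint laws of $(X^1,X^0)$ with margins $P_1,P_0$, the smallest proportion of patients for whom $H$ fails is*

$$\sup_{\text{rules}}\{P_1(B_1)+P_0(B_0)\}-1 .$$

Thus $H_U$ can be refuted exactly when the arm can be named correctly, before the patient dies, with probability above one half. At a single landmark this is a bound of the type derived by Kwon & Roth (2024).

### 2.2 Binary marker

Take one landmark and no covariates, and let $\mathcal Q^a_j=P\{T^a>t,Y^a(t)=j\}$. By Theorem 2.1, two points of the simplex are compatible with $H_U$ if and only if

$$\max_a\mathcal Q_0^a+\max_a\mathcal Q_1^a\le1. \tag{1}$$

They are compatible with $H_M$ if and only if $\mathcal Q^0_j\le\mathcal Q^1_j$ for $j=0,1$.

Small effects stay hidden even when a Markov illness–death model is monitored continuously. Suppose that, in each living state, the two arms' intensities of moving to the other living state differ by no more than either death intensity. Start two copies in the same state and let them move together at the smaller intensity. At the remaining intensity, let one copy move while the other dies. Let the unused death intensities act separately, and let a surviving copy continue alone. The margins are correct and $H_U$ holds, so no test has power above its level.

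### 2.3 Real-valued marker

A diffusion marker behaves differently. Under continuous monitoring, consider observed data in which a patient in arm $a$ has hazard $\lambda_{a,s}$ and, while alive, drift $\mu_s+a\delta\theta_s\sigma_s$ and volatility $\sigma_s$. All coefficients may depend progressively on $L$ and the whole past of the marker.

Formally, let $\mathbb P$ be a law under which $dY=\mu_s\,ds+\sigma_s\,dW_s$, where $W$ is a Brownian motion in the filtration $\mathcal F_s$ of $(L,Y)$. For $B\in\mathcal F_s$ put

$$P_a(B,\,T>s)=\mathbb E(Z^a_s;B),\qquad Z^a_s=\exp\Big\{a\delta\!\int_0^s\!\theta_r\,dW_r-\frac{a\delta^2}{2}\!\int_0^s\!\theta_r^2\,dr-\int_0^s\!\lambda_{a,r}\,dr\Big\}. \tag{2}$$

We impose two conditions.

**(C1)** The processes $\theta_s,\sigma_s,\lambda_{a,s}$ are bounded, $\sigma_s$ and $\lambda_{a,s}$ are bounded away from zero, and $\sup_s\mathbb E\mu_s^4<\infty$. When testing $H_M$, also $\lambda_{0,s}-\lambda_{1,s}$ has a positive lower bound.

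**(C2)** As $s\downarrow0$, $(\theta_s,\sigma_s,\lambda_{0,s},\lambda_{1,s})$ converges in probability to a function $(\theta,\sigma,\lambda_0,\lambda_1)$ of $L$, with $\theta>0$.

The processes $\theta_s$ and $\lambda_{a,s}$ may depend on $\delta$, provided the conditions hold uniformly with fixed limits. Model (2) describes the alternatives at which power is evaluated. It places no restriction on the null.

## 3 Optimal testing

Let $\Delta=\lambda_0-\lambda_1$. The role usually played by Fisher information is taken by

$$\mathcal I_U=E\left[\frac{\theta^4}{16\Delta^2}\left\{1-\lambda_0\lambda_1\Big(\frac{\log\lambda_0-\log\lambda_1}{\Delta}\Big)^{2}\right\}\right],\qquad \mathcal I_M=E\left(\frac{\theta^4}{16\Delta^2}\right). \tag{3}$$

At $\Delta=0$ the first integrand is read as its limit, $\theta^4/(192\lambda_0^2)$.

To construct the test, let $\zeta$ be uniform, given $L$, between $\lambda_0$ and $\lambda_1$ for $H_U$, and between $0$ and $\Delta$ for $H_M$. Put

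$$\Gamma=\frac{\theta^2}{2\Delta}\{\log\zeta-E(\log\zeta\mid L)\}.$$

If $\Delta=0$, let $\Gamma$ be uniform between $\pm\theta^2/(4\lambda_0)$. Direct integration shows that the corresponding quantity in (3) equals $E\Gamma^2/4$. Let $\gamma_-<0<\gamma_+$ be the endpoints of the support of $\Gamma$ given $L$. For $H_M$ we have $\gamma_-=-\infty$.

Fix $K>0$ and let $h=K\delta^2$. For each patient, define

$$R_s=\frac{\theta}{\sigma\delta}\{Y(s)-Y(0)\}+\frac{\Delta s}{\delta^2}.$$

With $s$ ranging over the times in $[0,h]$ at which the patient is alive, set

$$G^+=\inf_s\max\Big\{R_s+\gamma_+,\ \sup_{r\le s}R_r+\gamma_-\Big\},\qquad G^-=\sup_s\min\Big\{R_s+\gamma_-,\ \inf_{r\le s}R_r+\gamma_+\Big\}. \tag{4}$$

For a continuous path, $G^+$ follows the running minimum plus $\gamma_+$, and $G^-$ follows the running maximum plus $\gamma_-$. They meet when the range of $R$ reaches $\gamma_+-\gamma_-$, and are constant afterwards.

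The patient's score is $G=G^+$, with one exception: when testing $H_U$, a treated patient who dies by time $h$ receives $G=G^-$. The *range test* rejects when

$$P^*\Big(\sum_i\varepsilon_i^*G_i\ge\sum_i\varepsilon_iG_i\Big)\le\alpha,$$

where $P^*$ refers to new independent fair signs $\varepsilon_i^*$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *Let $(H,\mathcal I)$ be $(H_U,\mathcal I_U)$ or $(H_M,\mathcal I_M)$. Consider alternatives (2) satisfying (C1) and (C2), with $n\to\infty$ and $n\delta^4\to\nu\in[0,\infty)$.*

*(a) For every sequence of level-$\alpha$ tests of $H$, the limit superior of the power is at most*

$$\Phi\big(\sqrt{\nu\mathcal I}-z_\alpha\big). \tag{5}$$

*(b) For every $n$ and $K$, the range test has level $\alpha$ for the one-sided version of $H$. Its limiting power tends to (5) as $K\to\infty$. Hence (5) is attained if $K$ grows sufficiently slowly with $n$.*

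**Remarks**

(i) The number of patients needed for power $1-\beta$ is therefore

$$n\sim\frac{(z_\alpha+z_\beta)^2}{\delta^4\,\mathcal I}. \tag{6}$$

Only the initial values of the coefficients enter. Neither the length of follow-up nor the later dynamics affects the leading term.

(ii) Under $H_M$ the optimal score is, up to a function of $L$, the lowest value of the linearly adjusted marker reached while alive.

(iii) The level holds whatever working values of $\delta,\theta,\sigma,\lambda_0,\lambda_1$ are used in the score. The power calculation uses only $L^4$ convergence of $R$ and of the finite endpoints $\gamma_\pm$. The four baseline functions may therefore be estimated from separate data at any rate, provided the estimates are consistent and respect the bounds in (C1).

(iv) Take $\theta_s=\sigma_s=1$, a constant drift and a common constant hazard $\lambda$. Thresholding $Y(h)-Y(0)$ at one landmark gives at best

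$$P_1(B_1)+P_0(B_0)-1=2e^{-\lambda h}\Phi(\delta\sqrt h/2)-1 .$$

The maximum over $h$ is asymptotically $\delta^2/(8\pi\lambda)$. The binomial test based on these joint probabilities thus has constant $64\pi^2$ in place of $192$. It needs $\pi^2/3\approx3.3$ times as many patients.

(v) Arbitrarily informative censoring is covered under $H_U$ by letting $T$ be the first of death and censoring.

## 4 Robust estimation and general visit schedules

Suppose first that $Y^1(s)=Y^0(s)+\psi s$ while the patient is alive under both arms. Subtracting $\psi s$ from the treated marker and inverting the range test for $H_U$ gives a confidence set for $\psi$. It is valid for every $n$, with no assumption on death or on the untreated trajectory.

Theorem 3.1 also gives the best possible precision. Let $\mu_s$ be Lipschitz in the past path, let $\sigma_s$ depend only on $(s,L)$, and let the hazards be continuous in time and path, subject to (C1) and (C2). Suppose that the treated marker minus $\psi_0s$ follows the control equation. Subtracting $(\psi_0-\delta)s$ instead produces (2) with $\theta_s\sigma_s=1+O(s)$. The largest limiting probability with which a valid confidence set can exclude $\psi_0-xn^{-1/4}$, for a given $x>0$, is therefore $\Phi(x^2\sqrt{\mathcal I_U}-z_\alpha)$.

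We next let the effect vary between patients. For $q\in[1,\infty]$ and fixed $c_0>0$, let $\mathcal J_q$ be the class of continuously monitored trials with

$$Y^a(s)=Y(0)+a\Psi s+\int_0^sb_r\,dr+W_s\quad(s<T^a),$$

$$|\Psi|\le c_0,\qquad \sup_s\|b_s\|_q\le c_0,\qquad P(T^a\le s)\le c_0s .$$

Here $W$ is a Brownian motion in a filtration that may contain unobserved variables. The latent slope $b$ is progressive, the individual effect $\Psi$ is measurable at time zero, and $T^0,T^1$ are stopping times. Death may thus depend on the individual effect, the latent slope and the marker. The estimand $\psi=E\Psi$ is a single number that refers to all randomized patients.

With $\mathbb P_n$ the empirical mean, define

$$\hat\psi=\begin{cases}2(e/h)^{1/2}\,\mathbb P_n\Big[\varepsilon I(T>h)\sin\dfrac{Y(h)-Y(0)}{\sqrt h}\Big],& h=n^{-1/2},\quad 1\le q<2,\\[3mm] 2h^{-1}\,\mathbb P_n\big[\varepsilon\{Y((h\wedge T)-)-Y(0)\}\big],& h=n^{-1/(3-2/q)},\quad 2\le q\le\infty.\end{cases}$$

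**Theorem 4.1.** *As $n\to\infty$,*

$$\inf_{\tilde\psi}\ \sup_{\mathcal J_q}E|\tilde\psi-\psi|\asymp\begin{cases}n^{-1/4},&1\le q\le2,\\ n^{-(1-1/q)/(3-2/q)},&2\le q\le\infty,\end{cases}$$

*where the infimum is over all estimators. The estimator $\hat\psi$ attains this rate. The lower bound holds even if $\Psi$ is constant, $T^1\ge T^0$, and both survival laws are known and exponential.*

In particular, $\psi$ is identified. A second moment for the latent slope gives no better rate than a first moment, and even a bounded slope gives only $n^{-1/3}$.

Finally, consider visits $0=s_0<s_1<\dots<s_m$. Let $N_a$ be a Gaussian law for $\{Y(s_1),\dots,Y(s_m)\}$ given $L$, with mean $\mu(L)+a\delta g$ and nonsingular covariance $\Sigma$. This allows any effect profile $g$, random slopes, serial correlation and measurement error.

In arm $a$, a patient alive at $s_{j-1}$ survives to $s_j$ with a probability that may depend on $a$ and on the history. A survivor draws $Y(s_j)$ from its conditional law under $N_a$. Let $S^a_j$ be the product of the first $j$ survival probabilities, and suppose that $F_j^-\le1-S^a_j\le F^+_j$ for constants $F_j^\pm$. The information up to visit $j$ is $I_j=g_{1:j}^\top\Sigma_{1:j}^{-1}g_{1:j}$, where $\Sigma_{1:j}$ is the leading $j\times j$ block.

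**Theorem 4.2.** *(a) If, for some $\omega\ge0$, we have $\delta\sqrt{I_j}\le\max(F_j^-,\omega n^{-1/2})$ for all $j$, then every level-$\alpha$ test of $H_U$ has power at most $\alpha+\omega/2$.*

*(b) Let $\omega=\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}$. If $2\Phi(\delta\sqrt{I_j}/2)-1\ge2F_j^++\omega n^{-1/2}$ for some $j$, then a level-$\alpha$ test using the data up to $s_j$ has power at least $1-\beta$.*

**Remarks**

(i) Suppose that $F_j^+\le1/4$ and that $F_j^\pm$ are within a fixed factor of the cumulative mortality $F_j$. For large $n$, the smallest detectable effect is then of order

$$\min_j\frac{F_j+n^{-1/2}}{\sqrt{I_j}}. \tag{7}$$

The constants do not depend on the schedule, the covariance or the effect profile.

(ii) For Brownian noise, a linear effect, hazard $\lambda$ and equally spaced visits, (7) is of order $\lambda\sqrt{s_1}+\lambda^{1/2}n^{-1/4}$. A spacing of order $n^{-1/2}$ thus recovers the rate of Theorem 3.1. A fixed schedule with $F_1^->0$ leaves a range of effects that no sample size can detect.

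## 5 Numerical illustrations

### 5.1 The value of monotonicity

With constant coefficients and $\theta=1$, formula (6) reads $n\sim C\lambda_0^2(z_\alpha+z_\beta)^2/\delta^4$. Table 1 evaluates $C$ from (3).

*Table 1. The constant $C$ in the optimal sample size.*

| Hazard ratio $\lambda_1/\lambda_0$ | Unrestricted, $H_U$ | Monotone, $H_M$ | Ratio |
|---|---|---|---|
| 0.25 | 61.7 | 9 | 6.9 |
| 0.50 | 102.3 | 4 | 25.6 |
| 0.75 | 145.6 | 1 | 146 |
| 0.90 | 173.1 | 0.16 | 1082 |
| 1 | 192 | – | – |

These values are limits as $\delta\to0$, and we have not assessed them by simulation. They require follow-up that is long compared with $\delta^2/\lambda_0^2$ under $H_U$, and with $\delta^2/\Delta^2$ under $H_M$.

### 5.2 The oncology and FLOW trials

We apply (1) to the point estimates of Martinussen et al. (2026). In their prostate cancer trial, $(\mathcal Q_0,\mathcal Q_1)$ is $(0.18,0.32)$ in one arm and $(0.15,0.23)$ in the other. The left side of (1) is $0.50$, and the estimates are compatible even with $H_M$.

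In the FLOW kidney trial, the pairs are $(0.511,0.391)$ under treatment and $(0.529,0.341)$ under placebo. The left side of (1) is $0.92$. These estimates are compatible with $H_U$ and violate $H_M$ by $0.018$. Without a restriction on survival, neither simplex alone establishes an effect on the marker.

## 6 Concluding remarks

An effect on a real-valued marker can be established, and summarized by one number, without modelling death. The cost is a sample size that grows as the inverse fourth power of the effect. The evidence comes from the period just after randomization, which argues for early and precise measurements when a claim about QoL itself is intended.

The exact constant requires continuous monitoring without measurement error and an effect that is present from the start. For finite schedules, noisy measurements and delayed effects, we have determined the boundary only up to constants and only for Gaussian markers. The range test is also tuned to a design value of $\delta$. Exact constants in these settings, and the cost of adapting to $\delta$, remain open.

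## Supplementary Material

### *Proof of Theorem 2.1*

With $\dagger$ an isolated point, the histories form a Polish space in the product topology. Let $D_0$ be the set of pairs $(x^1,x^0)$ with different baseline covariates. For $s>0$, let $D_s$ be the set on which $y^1(s)\ne y^0(s)$ and

- both histories are alive at $s$, in the case of $H_U$;
- $x^0$ is alive at $s$, in the case of $H_M$.

These sets are open. The hypothesis holds exactly outside $D=\bigcup_sD_s$. We need two facts.

**(F1)** *Every rule has $B_1\times B_0\subset D$.* Take a pair outside $D$. Under $H_U$, suppose both histories stop alive. They agree up to the earlier stopping time, so they stop together and give the same guess. Under $H_M$, if $x^0$ stops alive then so does $x^1$.

**(F2)** *If $\mathcal K_1,\mathcal K_0$ are compact and $\mathcal K_1\times\mathcal K_0\subset D$, some rule has $\mathcal K_a\subset B_a$ for both $a$.* By compactness, the product is covered by the sets $D_r$ with $r$ in a finite set $\mathcal T'\ni0$. Let $D_{\le s}$ be the union of these with $r\le s$. Define

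$$\tau_0(x)=\min\{s\in\mathcal T':\mathcal K_1\times\{x\}\subset D_{\le s}\},\qquad \tau_1(x)=\min\{s\in\mathcal T':\{x\}\times\mathcal K_0\subset D_{\le s}\}.$$

The conditions are open in $x$ by the tube lemma, and they involve only the history up to $s$. Hence $\tau_0$ and $\tau_1$ are stopping times. The time $\tau_a$ is finite on $\mathcal K_a$. It is infinite on $\mathcal K_{1-a}$, because $D$ misses the diagonal. A history is alive at a finite $\tau_0$, and under $H_U$ also at a finite $\tau_1$. For $H_M$ take $\tau=\tau_0$. For $H_U$ take $\tau=\tau_0\wedge\tau_1$ and $d=I(\tau_1<\tau_0)$.

Strassen's theorem (Villani, 2003, Theorem 1.27), with inner regularity, states that for any two laws on a Polish space and any open $D$,

$$\min_\pi\pi(D)=\sup\{P_1(\mathcal K_1)+P_0(\mathcal K_0)-1:\ \mathcal K_a\text{ compact},\ \mathcal K_1\times\mathcal K_0\subset D\},$$

where $\pi$ ranges over couplings. By (F1) and (F2), this equals the expression in the theorem.

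It remains to make $L$ common. When $P_0$ and $P_1$ have the same law of $L$, so do the two margins of an optimal $\pi$ restricted to $D$. Recouple these independently given $L$. This does not increase $\pi(D)$. □

### *Two lemmas for Theorem 3.1*

Let $P$ be the law of $(A,X^A)$. For $|c|<1$ put

$$\Omega(c)=\sup_{\text{rules}}\{(1-c)P_1(B_1)+(1+c)P_0(B_0)\}-1-|c| .$$

The first lemma turns bounds on $\Omega$ into a null law close to $P$. It rests on the projection duality of Barlow & Brunk (1972); see Chan & Xue (2024) for a related construction on finite bipartite graphs.

**Lemma S1.** *There is a function $u(A,X)\in[-1,1]$ with $E(\varepsilon\mid u)=u$ and*

$$Eu^2\le\int_{-1}^1\Omega(c)\,dc,\qquad E|u|^3\le3\int_{-1}^1|c|\,\Omega(c)\,dc .$$

*If $Eu^2<1$, then $dQ=(1-\varepsilon u)\,dP/(1-Eu^2)$ is the observed-data law of a trial satisfying $H$.*

*Proof.* Let $\mathcal C$ be the convex cone of bounded Borel functions with $f(1,x^1)\le f(0,x^0)$ for all $(x^1,x^0)\notin D$. Its members bounded by one form a closed subset of $L^2(P)$, since the limit superior of an almost surely convergent subsequence is again a member. Let $u$ minimize $E(\varepsilon-f)^2$ over this subset. Truncation to $[-1,1]$ preserves $\mathcal C$ and does not increase the loss, so $u$ is a minimizer over all of $\mathcal C$. Hence

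$$E\{(\varepsilon-u)f\}\le0\qquad(f\in\mathcal C). \tag{S1}$$

For Lipschitz $\phi$ and small $|r|$, the function $u+r\phi(u)$ is an increasing transform of $u$, so it lies in $\mathcal C$. Thus $E\{(\varepsilon-u)\phi(u)\}=0$, which gives $E(\varepsilon\mid u)=u$. In particular $Eu=0$, and $Q$ is a probability law with $Q(A=1)=1/2$.

By (F1), we may take $f(1,\cdot)=I_{B_1}$ and $f(0,\cdot)=1-I_{B_0}$ in (S1). Since $\varepsilon-u=\varepsilon(1-\varepsilon u)$, this gives $Q_1(B_1)+Q_0(B_0)\le1$ for every rule. The proof of Theorem 2.1 then supplies a coupling of $Q_1$ and $Q_0$ that gives $D$ probability zero.

The sets $C_1=\{u(1,\cdot)>c\}$ and $C_0=\{u(0,\cdot)\le c\}$ satisfy $C_1\times C_0\subset D$. Moreover,

$$(1-c)P_1(C_1)+(1+c)P_0(C_0)=1+c+2E\{(\varepsilon-c)I(u>c)\}=1+E|u-c| .$$

Inner regularity and (F2) give $E|u-c|-|c|\le\Omega(c)$. Since $u$ has mean zero,

$$E\phi(u)-\phi(0)=\frac12\int_{-1}^1\phi''(c)\,(E|u-c|-|c|)\,dc$$

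for $\phi\in C^2$. Taking $\phi(u)=u^2$ and $\phi(u)=|u|^3$ completes the proof. □

The second lemma solves the limiting problem. Let $\xi_s=\theta\tilde W_s+\Delta s$, where $\tilde W$ is a Brownian motion in a filtration containing $L$ at time zero. Let $G_s^\pm$ be (4) computed from $\xi$ on $[0,s]$. Put

$$(\kappa,G^*)=(\lambda_0+\lambda_1,\ G^-)\ \text{ for }H_U,\qquad(\kappa,G^*)=(\Delta,\ G^+)\ \text{ for }H_M,$$

and

$$m_K=E\Big\{\xi_KG^+_K+\int_0^K(\lambda_1G^*_s-\lambda_0G^+_s)\,ds\Big\}.$$

**Lemma S2.** *(a) For every real $x$ and bounded stopping time $\tau$, $E(|\xi_\tau-x|-\kappa\tau)\le E|\Gamma-x|$.*

*(b) As $K\to\infty$, both $m_K$ and $E(G_K^+)^2$ tend to $E\Gamma^2$.*

*Proof.* Condition on $L$ and put $w(v)=E|v+\Gamma|$. This is a convex $C^1$ function with $|w'|\le1$ and $w(v)\ge|v|$. It equals $|v|$ outside $J=(-\gamma_+,-\gamma_-)$.

On $J$, with $z=\exp(E\log\zeta-2\Delta v/\theta^2)$, we have $\Delta w'=\kappa-2z$ and $w''=4z/\theta^2$. These formulas also hold for $\Delta=0$, with $z=\lambda_0$. Therefore

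$$\tfrac12\theta^2w''+\Delta w'=\kappa\quad\text{on }J. \tag{S2}$$

Outside $J$ the left side is $\pm\Delta\le\kappa$. By Itô's formula, $w(\xi_s-x)-\kappa s$ is a supermartingale, which proves (a).

For (b), note that adding the same function of $L$ to $G^+$ and $G^*$ leaves $m_K$ unchanged, because $E(\xi_K\mid L)=\Delta K$.

*Case $H_M$.* Here $G^+_s=\underline\xi_s+\gamma_+$, where $\underline\xi$ is the running minimum. Integration by parts gives

$$m_K=E\int_0^K\xi_s\,d\underline\xi_s=\tfrac12E\underline\xi_K^2 .$$

Given $L$, the variable $-\underline\xi_\infty$ is exponential with mean $\theta^2/(2\Delta)=\gamma_+$, which is bounded. Both limits thus equal $E\gamma_+^2=E\Gamma^2$.

*Case $H_U$.* Fix $x\in(\gamma_-,\gamma_+)$ and let $\tau$ be the exit time of $\xi-x$ from $J$. By (S2) and optional stopping,

$$E|\xi_\tau-x|=w(-x)+\kappa E\tau,\qquad E\xi_\tau=\Delta E\tau .$$

In particular, $E\tau$ is bounded uniformly in $x$ and $L$. Since $\kappa+\Delta=2\lambda_0$, we obtain

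$$E(\xi_\tau-x)_+=E(\Gamma-x)_++\lambda_0E\tau. \tag{S3}$$

Differentiating (S2) shows that $w'(\xi_{s\wedge\tau}-x)$ is a martingale. An upper exit therefore has probability $\{1+w'(-x)\}/2=P(\Gamma>x)$.

For almost every $x$, the event $G_s^->x$ means an upper exit by time $s$, and $G_s^+>x$ means no lower exit by time $s$. Thus $G^+_\infty$ has the law of $\Gamma$, and bounded convergence gives the second limit.

Now write $G^\pm_s=\gamma_-+\int_{\gamma_-}^{\gamma_+}I(G_s^\pm>x)\,dx$ in $m_K$. After an upper exit, the integrand in $m_K$ is $-\Delta$ and cancels the drift of $\xi$. The contribution of level $x$ is therefore

$$E\{\xi_{\tau\wedge K}\,I(\text{no lower exit by }K)-\lambda_0(\tau\wedge K)\}.$$

By (S3), this converges boundedly to $E(\Gamma-x)_++xP(\Gamma>x)=E(\Gamma;\Gamma>x)$. Integrating over $x$ and then over $L$ gives $E\Gamma^2$. □

### *Proof of Theorem 3.1*

Put $\tilde W_s=W_{\delta^2s}/\delta$. The processes $Z^a$ solve $dZ^a=Z^a(a\delta\theta_s\,dW-\lambda_{a,s}\,ds)$ and have uniformly bounded moments of every order. By (C1), (C2) and Doob's inequality, for fixed $K$,

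$$Z^a_{\delta^2s}=1+\delta^2(a\theta\tilde W_s-\lambda_as)+o(\delta^2), \tag{S4}$$

where the remainder is measured by the $L^2$ norm of its supremum over $s\le K$.

**Part (a), step 1: a global bound on $\Omega$.** Let $U_1=(1-c)Z^1$ and $U_0=(1+c)Z^0$. Define

$$\Pi=\max(U_0,U_1)\ \text{ for }H_U,\qquad \Pi=1-c+\max(U_0,U_1)-U_1\ \text{ for }H_M .$$

In both cases $\Pi_0=1+|c|$. By (2), $\Omega(c)\le\sup_{\tau\le t}\mathbb E\Pi_\tau-\Pi_0$.

Choose $k>0$ so that $k\theta_s^2/2$ is always at most $\lambda_{0,s}$ for $H_U$, and at most $\lambda_{0,s}-\lambda_{1,s}$ for $H_M$. For small $\delta$, let

$$p=k/\delta^2\ge1,\qquad V=(U_0^p+U_1^p)^{1/p},\qquad \pi=(U_1/V)^p .$$

By Itô's formula, the drift of $V$ is

$$V\big\{\tfrac12(p-1)\pi(1-\pi)\delta^2\theta_s^2-\pi\lambda_{1,s}-(1-\pi)\lambda_{0,s}\big\}\le0 .$$

For $H_M$, since $U_1\le V$, the drift of $V-U_1$ is at most

$$V(1-\pi)\big\{\tfrac12k\theta_s^2-(\lambda_{0,s}-\lambda_{1,s})\big\}\le0 .$$

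Put $e=V-\max(U_0,U_1)$. In both cases $\Pi+e$ is a nonnegative supermartingale. Also, since $(1+y)^{1/p}\le1+y/p$,

$$0\le e\le p^{-1}\max(U_0,U_1)\exp\{-p|\log(U_1/U_0)|\}. \tag{S5}$$

Optional stopping now gives

$$\Omega(c)\le e_0\le2p^{-1}\exp(-2p|c|). \tag{S6}$$

**Step 2: the sharp local bound.** Fix $x$, and let $c=\delta^2x/2$ and $h=K\delta^2$. The same supermartingale gives $\mathbb E\Pi_\tau\le\mathbb E\Pi_{\tau\wedge h}+\mathbb Ee_h$. By (S4), $U_1-U_0=\delta^2(\xi_s-x)+o(\delta^2)$ at time $\delta^2s$, and

$$\Pi_{\delta^2s}=1+\tfrac12\delta^2\{|\xi_s-x|-\kappa s\pm\theta\tilde W_s\}+o(\delta^2),$$

with the plus sign for $H_U$ and the minus sign for $H_M$. The Brownian term has mean zero at bounded stopping times. Lemma S2(a) and (S5) yield

$$\limsup_{\delta\to0}\frac{\Omega(\delta^2x/2)}{\delta^2}\le\tfrac12(E|\Gamma-x|-|x|)+k^{-1}E\exp(-k|\xi_K-x|).$$

The last term vanishes as $K\to\infty$, because $\theta>0$. By (S6), the ratio on the left is dominated by $2k^{-1}e^{-k|x|}$. The reverse Fatou lemma therefore gives

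$$\limsup_{\delta\to0}\,\delta^{-4}\!\int\Omega(c)\,dc\le\tfrac14\int(E|\Gamma-x|-|x|)\,dx=\tfrac14E\Gamma^2=\mathcal I .$$

Also $\int|c|\,\Omega(c)\,dc=O(\delta^6)$ by (S6).

**Step 3: the power bound.** Take $u$ and $Q$ from Lemma S1. Then $nE|u|^3\to0$, and every subsequence has a further subsequence along which $nEu^2\to v^2\le\nu\mathcal I$, with $v\ge0$. Since $E(\varepsilon u)=Eu^2$, Taylor expansion and Lyapunov's theorem give, under $P^n$,

$$\log\frac{dQ^n}{dP^n}=-\sum_i\varepsilon_iu_i-\frac12\sum_iu_i^2+nEu^2+o_P(1)\ \rightsquigarrow\ N(-v^2/2,\,v^2).$$

By Le Cam's first lemma, the two sequences of laws are mutually contiguous. By the Neyman–Pearson lemma, a test of level $\alpha$ under $Q^n$ has limiting power at most $\Phi(v-z_\alpha)$ under $P^n$. As $Q$ is a null law, (a) follows.

**Part (b), level.** Under the one-sided hypothesis, $R^1_s\le R^0_s$ while both histories are alive. We claim that the two potential scores satisfy $G^1\le G^0$.

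Suppose the treated history is scored by $G^+$. It is then observed at least as long in $[0,h]$ as the control history. The claim follows because $G^+$ increases with the path and decreases with the length of observation.

Suppose instead that it is scored by $G^-$, and take times $s_a<T^a$ in $[0,h]$. If $s_1\le s_0$, then $R^1_{s_1}+\gamma_-\le\sup_{r\le s_0}R^0_r+\gamma_-$. If $s_0\le s_1$, then $\inf_{r\le s_1}R^1_r+\gamma_+\le R^0_{s_0}+\gamma_+$. Every minimum in the definition of the treated score is thus at most every maximum in the definition of the control score. This proves the claim.

We finish with the bounded-null argument of Caughey et al. (2021). The $p$-value is the $P^*$-probability that $\sum_{i:\varepsilon_i^*\ne\varepsilon_i}\varepsilon_iG_i\le0$. Since $\varepsilon_iG_i\le\varepsilon_iG_i^0$, it is at least the Fisher $p$-value for the fixed scores $G_i^0$, which is valid.

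**Part (b), power.** By (C1), (C2) and the Burkholder–Davis–Gundy inequality, $\sup_{s\le K}|R_{\delta^2s}-\xi_s|\to0$ in $L^4$. The maps (4) are 1-Lipschitz in the supremum norm.

Let $G(h)$ be the score of a patient alive at $h$, and let $G_a(s)$ be the score given in arm $a$ on death at $s$. By (2),

$$E(G\mid A=a)=\mathbb E\Big\{Z_h^aG(h)+\int_0^hZ^a_s\lambda_{a,s}G_a(s)\,ds\Big\}.$$

Subtracting the two arms and using (S4) gives $2E(\varepsilon G)/\delta^2\to m_K$. The same representation, with Hölder's inequality, gives $EG^2\to E(G_K^+)^2>0$ and $E|G|^3=O(1)$.

By Lyapunov's theorem, $n^{-1/2}\sum\varepsilon_iG_i$ is asymptotically normal with mean $\sqrt\nu\,m_K/2$ and variance $E(G_K^+)^2$. Its randomization distribution converges in probability to the centred normal law with that variance. The limiting power is

$$\Phi\left[\frac{\sqrt\nu\,m_K}{2\{E(G_K^+)^2\}^{1/2}}-z_\alpha\right].$$

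By Lemma S2(b), this tends to (5) as $K\to\infty$. □

### *Proof of Theorem 4.1*

Constants $C$ depend only on $c_0$, $q$ and $t$.

**Upper bound for $q\ge2$.** By optional stopping,

$$E\hat\psi=h^{-1}\int_0^hE\big[\Psi I(T^1>s)+b_s\{I(T^1>s)-I(T^0>s)\}\big]\,ds .$$

Hölder's inequality bounds the bias by $Ch^{1-1/q}$. The stopped increment has second moment at most $Ch$, so the variance is at most $C/(nh)$. The stated $h$ balances these terms.

**Upper bound for $q<2$.** Put $Z=W_h/\sqrt h$, which is standard normal and independent of $\Psi$. Put $V=h^{-1/2}\int_0^hb_s\,ds$, so that $E|V|\le c_0\sqrt h$. Dropping the survival indicators changes each arm's mean of the sine by at most $c_0h$. Moreover,

$$\big|\sin(Z+V+\Psi\sqrt h)-\sin(Z+V)-\Psi\sqrt h\cos Z\big|\le C(\sqrt h\,|V|+h).$$

Since $E\cos Z=e^{-1/2}$, the bias is $O(\sqrt h)$. The variance is at most $4e/(nh)$, which gives the rate $n^{-1/4}$.

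**Lower bound.** As $\mathcal J_2\subset\mathcal J_q$ for $q<2$, we may assume $q\ge2$. Take $h=n^{-1/(3-2/q)}$ and $\delta=c_1h^{1-1/q}$, with $c_1\le1$ small. Then $\delta^2\le h$ and $n\delta^2h=c_1^2$.

Let $L$ be constant. Let $T^1$ and $V$ be independent exponential variables with rate $c_0/2$ and distribution function $F$, independent of $W$. Set $T^0=T^1\wedge V$. Thus $V$ is the time of an event that is fatal only under control. Consider the two laws

$$\Psi=\pm\delta,\qquad b_s=\mp\,\delta\,I(s>h)\,I(V\le s)/F(s).$$

Since $\|b_s\|_q\le\delta F(h)^{-(1-1/q)}\le Cc_1$, both belong to $\mathcal J_q$ for small $c_1$. Their control arms coincide, because $b_s=0$ before $T^0$.

In the treated arm, death is independent of the marker, so it suffices to compare the full paths on $[0,t]$. On $[0,h]$ the drifts are $\pm\delta$, and the squared Hellinger distance is at most $\delta^2h$. Later increments are independent of these and have drifts $\pm f_s$, where

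$$f_s=\delta\{1-I(V\le s)/F(s)\},\qquad Ef_s=0,\qquad\|f\|^2=\int_h^tf_s^2\,ds\le C\delta^2/h\le C .$$

Their densities with respect to Wiener measure are $\ell_\pm=E_V\exp(\pm\int_h^tf\,dW-\|f\|^2/2)$. By Jensen's inequality and $Ef_s=0$, both are at least $e^{-C/2}$.

Let $f'$ be an independent copy of $f$, built from $V'$. The squared Hellinger distance between the laws of the later increments is then at most a constant times

$$E(\ell_+-\ell_-)^2=4E\sinh\langle f,f'\rangle\le C\,E|\langle f,f'\rangle|^3 .$$

The inequality holds because $\langle f,f'\rangle$ is bounded and has mean zero. From $|f_s|\le\delta\{1+CI(V\le s)/s\}$ we get

$$|\langle f,f'\rangle|\le C\delta^2\Big\{1+\log_+\frac tV+\log_+\frac t{V'}+\frac1{\max(h,V,V')}\Big\}.$$

The logarithms have finite third moments. The density of $\max(V,V')$ at $r$ is at most $Cr$, so the last term has third moment at most $C/h$. Hence $E|\langle f,f'\rangle|^3\le C\delta^6/h\le C\delta^2h$.

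The squared Hellinger distance between the two samples is therefore at most $Cn\delta^2h=Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$, while the values of $\psi$ differ by $2\delta$. Every estimator thus has risk at least $\delta/2$ under one of the two laws. □

### *Proof of Theorem 4.2*

**Part (a).** Put $I_0=F_0^-=0$. Given the same history, the two conditional laws of $Y(s_j)$ are Gaussian with a common variance. Their squared standardized mean difference is $\delta^2(I_j-I_{j-1})$.

Let $j_0$ be the last index with $\delta\sqrt{I_j}\le\omega n^{-1/2}$. Define $Q$ by giving the treated arm the control arm's marker transitions up to visit $j_0$, and changing nothing else. The Kullback–Leibler divergence between the samples is at most $n\delta^2I_{j_0}/4\le\omega^2/4$. By Pinsker's inequality, their total variation distance is at most $\omega/2$. It remains to show that $Q$ is compatible with $H_U$.

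Let $N_1'$ be the modified treated marker law without deaths, and let $\bar E$ denote expectation under $(N_0+N_1')/2$. Let $p_j$ be the posterior probability of arm 1 after visit $j$ in this mixture. Then $M_j=2p_j-1$ is a martingale that vanishes up to $j_0$.

Write $k_0,k_1$ for the transition densities at visit $j$, and $p=p_{j-1}$. The conditional variance of $M_j-M_{j-1}$ is

$$4p^2(1-p)^2\int\frac{(k_1-k_0)^2}{pk_1+(1-p)k_0}\le\int(\sqrt{k_1}-\sqrt{k_0})^2\le v_j-v_{j-1},$$

where $v_j=\delta^2(I_j-I_{j_0})_+/4$. The first inequality uses $p(1-p)(\sqrt{k_1}+\sqrt{k_0})^2\le pk_1+(1-p)k_0$.

We now use an inequality of the type of Burkholder & Gundy (1970). With the convention $0/0=0$, the increment of $M_j^2/\sqrt{v_j}$ has conditional mean at most

$$(v_j-v_{j-1})/\sqrt{v_j}\le2(\sqrt{v_j}-\sqrt{v_{j-1}}).$$

For any stopping index $\tau\le m$, the Cauchy–Schwarz inequality then gives

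$$\bar E|M_\tau|\le\{\bar E(M_\tau^2/\sqrt{v_\tau})\,\bar E\sqrt{v_\tau}\}^{1/2}\le\sqrt2\,\bar E\sqrt{v_\tau}\le\bar EF_\tau^- .$$

The last step uses $v_j=0$ for $j\le j_0$ and $\delta\sqrt{I_j}\le F_j^-$ for $j>j_0$. For any rule, with its stopping index truncated at $m$, it follows that

$$Q_1(B_1)+Q_0(B_0)\le\bar E\{(1-F_\tau^-)(1+|M_\tau|)\}\le1-\bar EF_\tau^-+\bar E|M_\tau|\le1 .$$

Theorem 2.1 shows that $Q$ is a null law.

**Part (b).** Stop at $s_j$ and guess the arm with the larger Gaussian likelihood. Under $H_U$, the indicator $I(X\in B_A)$ has mean at most $1/2$ by Theorem 2.1. Under the alternative, its mean is at least

$$\Phi(\delta\sqrt{I_j}/2)-F_j^+\ge\frac12+\frac{\omega}{2\sqrt n}.$$

Reject when its sample mean exceeds $1/2+\{\log(1/\alpha)/(2n)\}^{1/2}$. Hoeffding's inequality gives level $\alpha$ and power at least $1-\beta$. □
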